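# Geodesic Laplacian Kernels: When the Valid Bandwidths Have Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geodesic Laplacian kernel $e^{-\lambda d}$ is positive definite for every $\lambda$ only on special spaces. On other spaces one might expect a threshold above which it is positive definite and below which it is not. We show that there need not be one. After a translation of the $\lambda$-axis, any prescribed pattern of valid and invalid bandwidths occurs on a smooth five-dimensional Riemannian ball in which any two points are joined by a unique geodesic. For compact geodesic spaces we determine the possible sets of valid bandwidths exactly: they are the closed additive submonoids of $[0,\infty)$.

## 1 Introduction

For data in a curved space $(X,d)$, the simplest kernels are functions of the geodesic distance. Feragen, Lauze and Hauberg [1] showed that the Gaussian kernel is positive definite (PD) at all bandwidths only on flat spaces. They also showed that the *geodesic Laplacian kernel*

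$$k_\lambda(x,y)=e^{-\lambda d(x,y)}$$

is PD at all bandwidths exactly when $d$ is conditionally negative definite (CND). Many spaces fail this condition, and they point out that one invalid value of $\lambda$ is already an obstacle to learning the bandwidth.

An obvious remedy is to find one valid $\lambda$ and search only above it, since increasing $\lambda$ shrinks every off-diagonal entry of a Gram matrix. We ask whether this is sound. *Can increasing $\lambda$ destroy positive definiteness on a Riemannian manifold? More generally, what can the set*

$$\Lambda(X)=\{\lambda\ge 0: k_\lambda \text{ is PD on } X\}$$

*look like when $d$ is a geodesic distance?* Our answers are collected in Table 1.

- On Riemannian manifolds of dimension five, every pattern occurs after a translation (Theorem 1). The manifolds have no conjugate points and no topology.
- On compact geodesic spaces, the only constraints come from taking limits and Schur products (Theorem 2).

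| Class of spaces | Threshold? | What occurs as $\Lambda$ |
|---|---|---|
| CND metrics [1, 3] | Yes, at $0$ | $[0,\infty)$ |
| Simple Riemannian 5-manifolds | Not always | Every pattern, after translation |
| Compact geodesic spaces | Not always | Exactly the closed additive monoids |

*Table 1. Valid bandwidths of the geodesic Laplacian kernel.*

**Outline.** Sec. 2 states the results and explains the mechanism behind them. The proofs are in Sec. 3. Sec. 4 covers earlier work, Sec. 5 gives an example that can be checked by hand, and Sec. 6 describes what remains open.

## 2 Main results and their consequences

As in [1], a kernel is PD if all its Gram matrices are positive semidefinite. A metric is CND if $\sum c_ic_jd(x_i,x_j)\le0$ whenever $\sum c_i=0$. The set $\Lambda(X)$ is closed and contains $0$, and by the Schur product theorem it is closed under addition. We call a subset of $[0,\infty)$ with these three properties a *closed additive monoid*.

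**Definition.** A smooth compact Riemannian manifold is *simple* if its boundary is strictly convex, it has no conjugate points, and any two of its points are joined by a unique geodesic.

A simple manifold is a geodesic space and is diffeomorphic to a closed ball.

### 2.1 Main results

**Theorem 1.** *Let $A\subset\mathbb R$ be closed and bounded below, and let $B\subset\mathbb R$ be compact and disjoint from $A$. For every sufficiently large $b$ there is a simple five-dimensional Riemannian manifold $M$ whose geodesic Laplacian kernel is PD for all $\lambda\in b+A$ and for no $\lambda\in b+B$.*

Some translation is necessary. For example, validity at $1$ implies validity at $2$.

**There is no threshold in general.** Take $A=\{0,2,\dots,2n\}$ and $B=\{1,3,\dots,2n-1\}$. Then $\Lambda(M)$ has more than $n$ components, while the dimension stays equal to five. A bandwidth can therefore be invalid although it lies between two valid ones.

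**The mechanism is focusing.** We build a manifold containing finitely many points $y_i$ that are pairwise conjugate, and then cut these points off. A very small change of the metric between $y_i$ and $y_j$ now strongly couples test functions concentrated near the two points. We can prescribe the coupling $G_{ij}$ separately for each pair. Positive definiteness on the whole manifold then reduces to that of the finite matrix $I+(G_{ij}e^{-\lambda d(y_i,y_j)})$. If the distances $d(y_i,y_j)$ are not CND, this condition need not be monotone in $\lambda$.

For general geodesic spaces the whole set can be prescribed.

**Theorem 2.** *A set $S\subset[0,\infty)$ equals $\Lambda(X)$ for some compact geodesic space $X$ if and only if it is a closed additive monoid.*

For instance, there is a compact geodesic space whose Laplacian kernel is PD precisely when $\lambda$ is an integer.

## 3 Proofs of main results

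Secs. 3.1–3.5 prove Theorem 1. Sec. 3.6 proves Theorem 2 and can be read independently.

### 3.1 Kernels as quadratic forms

Let $C$ be a compact subset of a Riemannian 5-manifold. Write $\mathcal E(C)$ for the Hilbert space of real distributions in the Sobolev space $H^{-3}$ with support in $C$, and $\|\cdot\|$ for its norm. It contains the point masses in $C$. For a kernel $k$ we write $k(\mu)=\langle\mu\otimes\mu,k\rangle$.

Let $\kappa$ be a smooth cutoff on $[0,\infty)$, equal to $1$ near $0$ and with small support. The part of $k_\lambda$ near the diagonal is $n_\lambda=\kappa(d)e^{-\lambda d}$.

**Lemma 1.** *The form $n_\lambda$ is bounded on $\mathcal E(C)$ and norm-continuous in $\lambda>0$. Moreover:*

1. *For large $\lambda$, we have $n_\lambda(\mu)\ge c\lambda^{-5}\|\mu\|^2$ with $c>0$.*
2. *Let $\nu_m\rightharpoonup0$, let $\lambda,\lambda'>0$, and let $\chi_i$ be finitely many smooth functions with $\sum\chi_i^2=1$. Then, with $c_\lambda>0$,*
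$$n_\lambda(\nu_m)\ge c_\lambda\|\nu_m\|^2+o(1),\qquad n_\lambda(\nu_m)=\frac{\lambda}{\lambda'}\sum_i n_{\lambda'}(\chi_i\nu_m)+o(1).$$

*Proof.* In a chart, $d(p,p')=|\Theta(p,p')(p-p')|$ near the diagonal, with $\Theta$ smooth and invertible. The Fourier transform of $e^{-\lambda|x|}$ on $\mathbb R^5$ gives

$$n_\lambda(p,p')=c\int e^{i(p-p')\cdot\xi}\,\frac{\lambda\,\kappa(d)\,|\det\Theta|^{-1}}{(\lambda^2+|\Theta^{-T}\xi|^2)^3}\,d\xi .$$

So $n_\lambda$ is a pseudodifferential operator of order $-6$, continuous in $\lambda$, with principal symbol $c\lambda|\xi|^{-6}$. Operators of order $-7$ define compact forms on $\mathcal E(C)$, which gives part 2.

With $h=1/\lambda$, the operator $\lambda^5n_\lambda$ is semiclassical with principal symbol $c(1+|\xi|^2)^{-3}$. For small $h$, the semiclassical Gårding inequality [12] bounds the form of such a positive elliptic operator below by a constant times the squared $H_h^{-3}$ norm. That norm dominates $\|\cdot\|$, which gives part 1. ∎

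A *symbol of order $r$* is a function that is smooth away from the origin and whose derivatives of order $j$ are $O(\rho^{r-j})$. Here $\rho$ is the distance to the origin.

**Lemma 2.** *Let $k$ be a compactly supported kernel on $\mathbb R^5\times\mathbb R^5$ that is a smooth function plus a symbol of order $1$. Then $k$ is a bounded bilinear form on $H^{-3}$, of norm at most $C\max_{|\iota|\le6}\sup\rho^5|\partial^\iota k|$.*

*Proof.* Write each distribution as a sum of derivatives of order at most $3$ of $L^2$ functions, and integrate by parts. The kernel $(|p|+|p'|)^{-5}$ is bounded on $L^2(\mathbb R^5)$ by the Schur test with weight $|p|^{-5/2}$. ∎

### 3.2 A finite model of the pattern

Let $\Sigma=\mathbb H^2\times\mathbb R^2$ with its product metric $g_0$, and let $\zeta$ be the coordinate in $\mathbb R^2$. A *configuration* is a finite family of points $y_i\in\Sigma$ whose coordinates $\zeta_i$ are distinct and lie on one circle centred at $0$. Put $D_{ij}=d(y_i,y_j)$.

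**Lemma 3.** *There is a configuration for which $D$ is not CND.*

*Proof.* Suppose that the distance on $\mathbb H^2\times\mathbb R$ were CND. Take points $h_i\in\mathbb H^2$ with distances $r_{ij}$, and numbers $c_i$ with sum zero. Testing with the product of $\sum c_i\delta_{h_i}$ and Lebesgue measure on $[0,L]$ gives

$$\sum c_ic_j\int_{-L}^{L}\Big(1-\frac{|t|}{L}\Big)\Big(\sqrt{r_{ij}^2+t^2}-|t|\Big)dt\le0 .$$

The integral equals $r_{ij}^2\log L+O(1)$. Hence the squared distance on $\mathbb H^2$ would be CND. By Schoenberg's theorem [3], this contradicts [1, Theorem 2].

So some finite subset of $\mathbb H^2\times\mathbb R$ is not CND, and this persists under small perturbations. Make its real coordinates distinct and bend the line into a large circle. ∎

In Theorem 1 we may assume that $B\neq\emptyset$. We may enlarge $A$ so that it contains a half-line $[t_0,\infty)$. We may also multiply $A$ and $B$ by a common positive factor, since this only rescales $M$.

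**Lemma 4.** *After such a rescaling, there are a configuration, a symmetric matrix $G$ with zero diagonal, and $\gamma\in(0,\frac12)$ with the following property. The least eigenvalue of*
$$\Gamma(t)=(G_{ij}e^{-tD_{ij}})$$
*is at least $-1+2\gamma$ for $t\in A$, and at most $-1-2\gamma$ for $t\in B$.*

*Proof.* Take $D$ from Lemma 3. Let $K(t)=(e^{-tD_{ij}})-I$, with least eigenvalue $\phi(t)$. Then $\phi(0)=-1$ and $\phi(t)\to0$ as $t\to\infty$. By Schoenberg's theorem, $\phi(t)<-1$ for some $t>0$.

Let $-m$ be the minimum of $\phi$ on $[0,\infty)$, and let $t_*>0$ be the largest minimizer. The analytic function $\det(K(t)+mI)$ has isolated zeros. So for some $\eta\in(0,t_*)$, the point $t_*$ is the only minimizer in $[t_*-\eta,\infty)$. Rescale so that $\max B-\min A\le\eta$.

For $s\in B$, the closed set $A-s+t_*$ lies in $[t_*-\eta,\infty)$ and omits $t_*$. Choose $m_s\in(0,m)$ such that $\inf\phi>-m_s$ on this set. The least eigenvalue of $K(t-s+t_*)/m_s$ is then uniformly above $-1$ on $A$, and uniformly below $-1$ on a neighbourhood of $s$.

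Finitely many of these neighbourhoods cover $B$. Let $\Gamma$ be the direct sum of the corresponding matrices. Use one copy of the configuration for each block, rotated about $\zeta=0$ so that all the $\zeta_i$ are distinct. ∎

### 3.3 Making the points conjugate

Fix the data of Lemma 4. The function $\ell_i=|\zeta_i|-\langle\zeta,\zeta_i\rangle/|\zeta_i|$ is affine along geodesics of $\Sigma$ and vanishes at $y_i$. Because the $\zeta_i$ lie on a circle,

$$a_{ij}:=\ell_i(y_j)/D_{ij}=a_{ji}>0\qquad(i\ne j).$$

Choose $0<\varepsilon<\min a_{ij}$, and a closed ball $\mathbb B\subset\Sigma$ with all $y_i$ in its interior. Define compact convex sets

$$N=\{x\in\mathbb B:\varepsilon\, d(x,y_i)\le\ell_i(x)\text{ for all }i\},\qquad N_\delta=\{x\in N:\ell_i(x)\ge\delta\text{ for all }i\}.$$

The set $N$ has a conical corner at each $y_i$, and $N_\delta$ is $N$ with these corners cut off.

Choose a smooth function $f(\zeta)$ that equals $\ell_i$ on a disc about each $\zeta_i$ and is positive at every other point of the projection of $N$. Take a neighbourhood $U$ of this projection so small that $U\cap\{f\le0\}$ lies in the discs. On $\mathbb H^2\times(U\cap\{f\ge0\})\times\mathbb R/2\pi\mathbb Z$ put

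$$g=g_0+f^2dw^2,$$

and collapse the circles over $f=0$. Call the result $\Omega$. Near $y_i$, the coordinate $z=fe^{iw}$ identifies $\Omega$ isometrically with an open subset of $(\mathbb H^2\times\mathbb R)\times\mathbb C$. Thus $\Omega$ is a smooth Riemannian 5-manifold.

We place $N$ at $w=0$. A neighbourhood of $N$ in $\Sigma$ is then a totally geodesic hypersurface of $\Omega$, with defining function $u=f\sin w$. Near $y_i$ we have $u=\operatorname{Im}z$, and $f=\operatorname{Re}z$ on the hypersurface.

**Jacobi fields.** The Killing field $\partial_w$ has length $f$. So along a geodesic in $N$, the Jacobi equation in the normal direction is $J''=(f''/f)J$. Its coefficient is smooth and vanishes near the corners.

Let $J(x,y)$ be the value at $y$ of the solution along $[x,y]$ with $J=0$ and $J'=1$ at $x$. Then $J$ is symmetric, and $J/d$ is smooth and equals $1$ on the diagonal. Since $f$ is itself a solution,

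$$J(x,y)=f(x)f(y)\int_{[x,y]}f^{-2}\ \text{ if neither point is a corner},\qquad J(y_i,y)=\frac{f(y)\,d(y_i,y)}{\ell_i(y)}. \tag{1}$$

On $N\times N$, therefore, $J/d$ vanishes only at the *critical pairs* $(y_i,y_j)$ with $i\ne j$.

Let $\rho$ denote the distance to a critical pair in coordinates. The formula $J=f(y)/f'(0)$ holds whenever $f(x)=0$, and the symmetric formula holds whenever $f(y)=0$. Together they determine the differential of $J$ at the pair:

$$J(x,y)=\frac{f(x)+f(y)}{a_{ij}}+O(\rho^2). \tag{2}$$

On $N\times N$ we also have $f(x)+f(y)\ge c\rho$ near the pair.

**The distance.** As $\Sigma$ has nonpositive curvature, the endpoints of a segment in $N$ are conjugate in $\Omega$ only at a critical pair. Near any other pair in $N\times N$, the inverse function theorem gives a unique nearby geodesic of $\Omega$ with prescribed endpoints. We write $d$ for its length. Then $d^2$ is smooth, and $k_\lambda=e^{-\lambda d}$ defines a form on each $\mathcal E(N_\delta)$.

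**Lemma 5.** *Near a critical pair, $d$ agrees on a neighbourhood of $(N\times N)\setminus\{(y_i,y_j)\}$ with $D_{ij}$ plus a symbol of order $1$ on $\mathbb R^{10}$.*

*Proof.* Write the two points as $p=(\tau,z)$ and $p'=(\tau',z')$, in coordinates centred at $y_i$ and $y_j$. Let $\Pi\subset\Sigma$ be a small hypersurface orthogonal to $[y_i,y_j]$ at its midpoint. The function

$$F(\tau,z,\tau',z')=\min_{q\in\Pi}\,[d(p,q)+d(q,p')]$$

is smooth near $0$, because the minimum at $0$ is nondegenerate. Rotations in $w$ are isometries. So rotating $\Pi$ through an angle $\varphi$ replaces $F$ by $F(\tau,e^{-i\varphi}z,\tau',e^{-i\varphi}z')$.

In polar coordinates $(p,p')=\rho\omega$, the first variation formula shows that this rotated function equals

$$F(\tau,0,\tau',0)+\rho\,\Psi(\rho,\omega,\varphi),\qquad \Psi(0,\omega,\varphi)=-a_{ij}\operatorname{Re}\big(e^{-i\varphi}(\omega_z+\omega_{z'})\big),$$

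where $\Psi$ is smooth up to $\rho=0$. On $N\times N$ the number $\omega_z+\omega_{z'}$ is real and at least $c>0$. For $\omega$ near these directions and $\rho$ small, $\Psi$ therefore has a unique critical point $\varphi(\rho,\omega)$ near $0$, and it depends smoothly on $(\rho,\omega)$.

The rotates of $\Pi$ sweep out a hypersurface of $\Omega$ transverse to $[y_i,y_j]$. At the critical point, the broken geodesic through this hypersurface therefore has no corner. For $(p,p')\in N\times N$, symmetry gives $\varphi=0$, and the geodesic is $[p,p']$. Hence

$$d=F(\tau,0,\tau',0)+\rho\,\Psi(\rho,\omega,\varphi(\rho,\omega))$$

near such pairs. Extend the last term to all directions using a cutoff in $\omega$. ∎

Apply Lemma 2 at the critical pairs to $k_\lambda-n_\lambda=(1-\kappa(d))e^{-\lambda d}$, which is smooth elsewhere. For $\lambda\ge1$, its norm on $\mathcal E(N_\delta)$ is at most $C\lambda^6e^{-c\lambda}$, with constants independent of $\delta$. By Lemma 1 there is $\lambda_*$ such that, for all $\lambda\ge\lambda_*$, the form $n_\lambda$ is coercive on $\mathcal E(N)$ and

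$$(1-\gamma)\,n_\lambda\le k_\lambda\le(1+\gamma)\,n_\lambda\quad\text{on }\mathcal E(N_\delta)\text{, for every }\delta>0. \tag{3}$$

From now on fix any $b$ with $b+\min(A\cup B)\ge\lambda_*$. Put
$$A_b=(b+A)\cap[0,2(b+t_0)].$$

### 3.4 Perturbing the metric

Let $\alpha(\zeta)$ be smooth with compact support in $U\cap\{f>0\}$. Near $N_\delta$, consider

$$g_\alpha=(1+2\alpha w^4)\,g_0+f^2dw^2 .$$

Along $\Sigma$ this metric has the same geodesics and Jacobi equation as $g$. It therefore has a function $d_\alpha$ defined as above, and a kernel $k^\alpha_\lambda=e^{-\lambda d_\alpha}$.

Taking the Fourier transform in the normal variable shows that an $H^{-3}$ distribution supported on $\Sigma$ has the form $\mu=\sum_{j=0}^2\mu_j\otimes\delta_0^{(j)}$. It also shows that $u^2\mu$ is a distribution on $\Sigma$ whose $H^{-1/2}(\Sigma)$ norm is at most $C\|\mu\|$.

**Lemma 6.** *For $\mu\in\mathcal E(N_\delta)$,*
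$$k^\alpha_\lambda(\mu)-k_\lambda(\mu)=-\lambda\,\langle u^2\mu\otimes u^2\mu,\ e^{-\lambda d}W\rangle,$$
*where*
$$W(x,y)=\frac{6}{J(x,y)^4}\int_{[x,y]}\frac{\alpha(v)}{f(v)^4}\,J(x,v)^2J(v,y)^2\,dv .$$

*Proof.* For $0\le t\le1$, the first variation formula gives $\partial_td_{t\alpha}=\int\alpha w^4|\dot x|_{g_0}^2$. The integral is along the unit-speed geodesic from $(x,w_0)$ to $(y,w_1)$. By smooth dependence on the endpoints, $|w|\le C(|w_0|+|w_1|)$ on this geodesic. Hence

$$|d_\alpha-d|\le C(|w_0|+|w_1|)^4. \tag{4}$$

For $x\ne y$, the Jacobi equation gives, to first order,

$$f(v)\,w(v)=\frac{u_0J(v,y)+u_1J(x,v)}{J(x,y)},\qquad u_0=f(x)w_0,\quad u_1=f(y)w_1 .$$

So $d_\alpha-d$ begins with a quartic form in $(u_0,u_1)$, and its coefficient of $u_0^2u_1^2$ is $W$.

Suppose first that the $\mu_j$ are smooth, and mollify $\mu$ in $w$ at scale $s$. The result converges to $\mu$ in $H^{-3}$ and has total variation $O(s^{-2})$. By (4) and dominated convergence, only the quartic form contributes as $s\to0$, and only through $\mu_2$. The second derivative of a mollifier has vanishing moments of orders $0$ and $1$. So only the term $u_0^2u_1^2$ survives, which gives the formula.

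Near the diagonal, $W$ is $d$ times a smooth function. The mixed second derivatives of $e^{-\lambda d}W$ are thus $O(1/d)$, which is square integrable in dimension four. This kernel is therefore bounded on $H^{-1}(\Sigma)$ away from the critical pairs. Both sides of the formula are continuous in $\mu$, and the general case follows by mollifying along $\Sigma$. ∎

By (1) and (2), on a conic neighbourhood of $N\times N$ at a critical pair,

$$e^{-\lambda d}W=\frac{6e^{-\lambda D_{ij}}\int_{[y_i,y_j]}\alpha}{(f(x)+f(y))^4}+\text{(a symbol of order }-3). \tag{5}$$

The leading term has the same shape at every pair. This is where the equality $a_{ij}=a_{ji}$ is needed.

**The form at a corner.** Choose small disjoint closed balls $O_i\subset\Omega$ of equal radius about the $y_i$. Isometries of $\mathbb H^2$ and rotations of $\mathbb R^2$ identify them with one ball $O$. For small $\delta$, these identifications preserve $f$, $u$ and $N_\delta$.

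Choose cutoffs $\chi_i$ that correspond under the identifications, are supported in $O_i$, and equal $1$ near $y_i$. Choose them so that $\chi_0^2+\sum_{i\ge1}\chi_i^2=1$ for a smooth $\chi_0$. On $\mathcal L_\delta=\mathcal E(N_\delta\cap O)$ define

$$P(\nu,\nu')=\big\langle u^2\nu\otimes u^2\nu',\,(f(x)+f(y))^{-4}\big\rangle,\qquad Q=\frac{n_{\lambda_*}}{\lambda_*},\qquad \beta_\delta=\sup_{0\ne\nu\in\mathcal L_\delta}\frac{P(\nu,\nu)}{Q(\nu)}<\infty .$$

The form $P$ is positive semidefinite, because $s^{-4}=\frac16\int_0^\infty t^3e^{-ts}dt$.

Moreover, $\beta_\delta\to\infty$ as $\delta\to0$. To see this, take $\nu=\phi(x)\,\delta_0''(u)$. Here $\phi\ge0$ is a smooth bump supported in the interior of the tangent cone of $N$, where $f>1$. Let $\nu_\delta$ be the push-forward of $\nu$ under dilation by $\delta$. For small $\delta$ it lies in $\mathcal L_\delta$. The number $P(\nu_\delta,\nu_\delta)>0$ does not depend on $\delta$, whereas

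$$\|\nu_\delta\|^2\le C\delta\int|\hat\nu(\xi)|^2|\xi|^{-6}d\xi=O(\delta).$$

**The choice of $\alpha$.** Each open chord $(\zeta_i,\zeta_j)$ contains a point on no other chord. Using bumps at these points, choose $\alpha_0$ with

$$-6\int_{[y_i,y_j]}\alpha_0=G_{ij}e^{bD_{ij}}\qquad(i\ne j),$$

and set $\alpha=\alpha_0/\beta_\delta$.

After multiplication by $u(p)^2u(p')^2$ and a conic cutoff, the remainder in (5) becomes a symbol of order $1$ on $\mathbb R^{10}$. Lemma 2 bounds it independently of the truncation. Lemma 6 therefore gives

$$k^\alpha_\lambda(\mu)=k_\lambda(\mu)+E(\mu)+O(\beta_\delta^{-1})\|\mu\|^2,\qquad E(\mu)=\frac{\lambda}{\beta_\delta}\sum_{i,j\ge1}\Gamma_{ij}(\lambda-b)\,P(\chi_i\mu,\chi_j\mu), \tag{6}$$

uniformly for $\mu\in\mathcal E(N_\delta)$ and $\lambda\in A_b\cup(b+B)$.

**Lemma 7.** *For some $\delta>0$, the form $k^\alpha_\lambda$ on $\mathcal E(N_\delta)$ is strictly positive for every $\lambda\in A_b$, and takes a negative value for every $\lambda\in b+B$.*

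*Proof.* We use two observations about a sequence $\delta_m\downarrow0$. Write $\beta_m=\beta_{\delta_m}$.

(a) If $\mu_m\in\mathcal E(N_{\delta_m})$ converges weakly to $\mu$, then $\mu$ lies in the norm closure of the union of these increasing subspaces. So its orthogonal projections $\mu'_m\in\mathcal E(N_{\delta_m})$ converge to $\mu$ in norm. The same holds for the spaces $\mathcal L_{\delta_m}$.

(b) If $\sigma_m\in\mathcal L_{\delta_m}$ converges in norm, then $P(\sigma_m,\sigma_m)/\beta_m\to0$. Indeed, for fixed $l\le m$ this ratio is at most $2P(\sigma_l,\sigma_l)/\beta_m+2Q(\sigma_m-\sigma_l)$.

*Positivity holds for all small $\delta$.* Otherwise there are $\delta_m\downarrow0$, bandwidths $\lambda_m\to\lambda$ in $A_b$, and unit vectors $\mu_m\rightharpoonup\mu$ with $k^\alpha_{\lambda_m}(\mu_m)\le0$. Put $\nu_m=\mu_m-\mu_m'$, so that $\nu_m\rightharpoonup0$.

By (b) and the Cauchy–Schwarz inequality, $E(\mu_m)=E(\nu_m)+o(1)$. Now apply Lemma 4, the definition of $\beta_m$, and Lemma 1 in turn:

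$$E(\nu_m)\ge-(1-2\gamma)\lambda_m\sum_{i\ge1}Q(\chi_i\nu_m)\ge-(1-2\gamma)\,n_\lambda(\nu_m)+o(1).$$

With (3) and (6), this gives

$$k^\alpha_{\lambda_m}(\mu_m)\ge(1-\gamma)\,n_\lambda(\mu)+\gamma\, n_\lambda(\nu_m)+o(1).$$

The form $n_\lambda$ is coercive and $\|\mu\|^2+\|\nu_m\|^2\to1$. So the right side is eventually positive, a contradiction.

*Negativity holds along a sequence.* Choose $\nu_m\in\mathcal L_{\delta_m}$ with $Q(\nu_m)=1$ and $P(\nu_m,\nu_m)/\beta_m\to1$. Pass to a weakly convergent subsequence and subtract the projections of its limit. By (a) and (b), we obtain a sequence with

$$\nu_m\rightharpoonup0,\qquad Q(\nu_m)\le1+o(1),\qquad P(\nu_m,\nu_m)/\beta_m\to1 .$$

The last limit also holds for $\chi_1\nu_m$, since $P$ is bounded on distributions supported away from the corner.

For $\lambda\in b+B$, let $(c_i)$ be a unit eigenvector for the least eigenvalue of $\Gamma(\lambda-b)$. Let $\mu_m$ equal $c_i\nu_m$ on $O_i$. The kernel $n_\lambda$ is smooth between different balls, so the cross terms tend to zero. Lemma 1 then gives $n_\lambda(\mu_m)\le\lambda+o(1)$. By (3) and (6),

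$$k^\alpha_\lambda(\mu_m)\le(1+\gamma)\lambda-(1+2\gamma)\lambda+o(1),$$

uniformly on $b+B$. This is negative for large $m$. ∎

### 3.5 Riemannian manifolds: Proof of Theorem 1

Fix $\delta$ and $\alpha$ from Lemma 7. It remains to thicken $N_\delta$ to a manifold.

**Positivity extends to a neighbourhood.** We claim that there is a neighbourhood of $N_\delta$ in $\Omega$ on which $k^\alpha_\lambda$ is PD for all $\lambda\in A_b$.

If not, there are $\lambda_m\to\lambda$ in $A_b$ and unit vectors $\mu_m\rightharpoonup\mu$, with supports shrinking to $N_\delta$ and $k^\alpha_{\lambda_m}(\mu_m)<0$. Then $\mu\in\mathcal E(N_\delta)$. Near $N_\delta\times N_\delta$ the kernel is smooth off the diagonal. Lemma 1, applied to $g_\alpha$, gives

$$k^\alpha_{\lambda_m}(\mu_m)\ge k^\alpha_\lambda(\mu)+c_\lambda(1-\|\mu\|^2)+o(1).$$

By Lemma 7 the right side is eventually positive. This proves the claim.

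**There are arbitrarily small simple neighbourhoods.** Write $N_\delta=\{c_1\le0,\dots,c_r\le0\}$ using its defining convex functions, with a squared distance for the ball $\mathbb B$. For large $L$ put

$$\theta=\sum_j e^{Lc_j}-(r+1),\qquad N'=\{\theta\le0\}.$$

Then $N'$ is an arbitrarily small compact convex neighbourhood of $N_\delta$ in $\Sigma$. Near $N'$ the function $\theta$ is smooth and $\operatorname{Hess}\theta\ge c_0g_0$ for some $c_0>0$. Define

$$\psi(w)=-\eta\log(1-w^2/\sigma^2),\qquad M=\{(x,w):|w|<\sigma,\ \theta(x)+\psi(w)\le0\}.$$

Direct computation gives $\psi'^2\le\eta\psi''$ and $\psi''\ge2\eta/\sigma^2$. On $M$ we also have $|\psi'|\le C_\eta/\sigma$.

A unit-speed geodesic of $g_\alpha$ in $M$ satisfies

$$\nabla_{\dot x}\dot x=O(\dot w^2+\sigma^3),\qquad \ddot w=O(|\dot x||\dot w|+\sigma^3).$$

Along it, the second derivative of $\theta+\psi$ is therefore at least

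$$c_0|\dot x|^2+(\psi''-C)\dot w^2-C\sqrt{\eta\psi''}\,|\dot x||\dot w|-C_\eta\sigma^2 .$$

This is positive if we choose first $\eta$ and then $\sigma$ small. The only critical point of $\theta+\psi$ in $M$ is its negative minimum. So $M$ is a smooth ball with strictly convex boundary, and shortest paths in $M$ are geodesics.

As $\sigma\to0$, geodesics in $M$ subconverge to geodesics in $N'$. These are segments of $\Sigma$ of bounded length and without conjugate points. So for small $\sigma$, every geodesic segment in $M$ is the unique nearby geodesic used to define $d_\alpha$. Thus $M$ is simple and its intrinsic distance is $d_\alpha$.

**Conclusion.** Choose $M$ inside the neighbourhood found above. Then $A_b\subset\Lambda(M)$. Since $A_b$ contains $[b+t_0,2(b+t_0)]$, additivity gives $b+A\subset\Lambda(M)$.

For $\lambda\in b+B$, Lemma 7 gives a distribution supported in the interior of $M$ on which the kernel is negative. Mollifying it and taking Riemann sums gives a finite Gram matrix with a negative eigenvalue. ∎

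### 3.6 Geodesic spaces: Proof of Theorem 2

Necessity was noted in Sec. 2, and an interval realizes $S=[0,\infty)$. Any other closed additive monoid omits some interval $(0,a)$. Put $S_+=S\setminus\{0\}$.

For a finite set $E$, work in the algebra $\mathbb R[x_i:i\in E]/(x_i^2)$. Write its elements as $P=\sum_{I\subset E}P_Ix_I$, where $x_I=\prod_{i\in I}x_i$. Call $V$ *admissible* if

- $V_\emptyset=0$, $V_{\{i\}}>0$ and $V_{\{i,j\}}\ge0$ for all $i\ne j$;
- every coefficient of $e^{sV}$ is positive for every $s\in S_+$.

The first condition is the one that will produce a geodesic metric.

**Lemma 8.** *For every $\lambda_0\in(0,\infty)\setminus S$ there is an admissible $V$ such that $e^{\lambda_0V}$ has a negative coefficient.*

*Proof.* We use induction on $\lceil\lambda_0/a\rceil$. For a function $\phi$ on subsets of $E$, put $\langle\phi,P\rangle=\sum_I\phi(I)P_I$. A *test* is a pair $(V,\phi)$ with $V$ admissible, $E\ne\emptyset$ and $\langle\phi,e^{\lambda_0V}\rangle<0$. It *covers* $s$ if $\langle\phi,x_Je^{sV}\rangle\ge0$ for all $J$.

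*Finitely many tests cover $S_+$.* Choose $\lambda_1>\lambda_0$ with $S\cap[\lambda_0,\lambda_1)=\emptyset$. The test with $V=x_1$, $\phi(\emptyset)=-\lambda_1$ and $\phi(\{1\})=1$ covers $[\lambda_1,\infty)$. This suffices in the base case.

If $s\in S\cap[a,\lambda_0]$, then $\lambda_0-s\notin S$. Induction gives an admissible $V$ and a set $I$ with $(e^{(\lambda_0-s)V})_I<0$. Define $\phi$ by

$$\langle\phi,P\rangle=(Pe^{-sV})_I+\eta\langle1,P\rangle .$$

For small $\eta>0$ this is a test. It covers $s$ with strict inequalities, so it covers a neighbourhood of $s$. Compactness gives finitely many tests $(V_j,\phi_j)$ that cover $S_+$.

*Combining the tests.* If some $e^{\lambda_0V_j}$ has a negative coefficient, we are done. Otherwise let $W$ be the sum of $n$ copies of each $V_j$ in disjoint variables, and let $E$ be the set of all these variables. For $I\subset E$, let $\Phi_j(I)$ be the average of $\phi_j$ over the traces of $I$ on the $n$ copies. Put

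$$\Phi(I)=\eta+\max_j\Phi_j(I)\ \text{ if }|E\setminus I|\ge2,\qquad \Phi(I)=\eta+\max_j\|\phi_j\|_\infty\ \text{ otherwise.}$$

If test $j$ covers $s\in S_+$, then $\langle\Phi_j,x_Je^{sW}\rangle\ge0$, because $x_Je^{sW}$ factors over the copies. Since $\Phi\ge\Phi_j+\eta$, it follows that

$$\langle\Phi,x_Je^{sW}\rangle>0\qquad(s\in S_+,\ J\subset E).$$

The normalized coefficients of $e^{\lambda_0W}$ form a product probability measure on subsets of $E$. By the law of large numbers, each $\Phi_j$ converges in probability to a negative constant as $n\to\infty$. Each trace is empty with positive probability, so the probability that $|E\setminus I|\le1$ tends to zero. Hence $\langle\Phi,e^{\lambda_0W}\rangle<0$ for small $\eta$ and large $n$.

Let $g=\sum_I\Phi(I)x_{E\setminus I}$, and put $V=W+yg$ with a new variable $y$. Then $e^{\lambda V}=e^{\lambda W}(1+\lambda yg)$. Its coefficient of $y\,x_{E\setminus J}$ is $\lambda\langle\Phi,x_Je^{\lambda W}\rangle$. The constant and linear coefficients of $g$ are positive. So $V$ is admissible, and the top coefficient of $e^{\lambda_0V}$ is negative. ∎

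*Proof of Theorem 2.* Take $V$ from Lemma 8, with the negative coefficient at $I_0$. Add a small positive multiple of $\sum_{i<j}x_ix_j$. This preserves both properties and makes every $V_{\{i,j\}}$ positive.

Now regard $V$ as a multilinear polynomial on $\mathbb R^E$, and write $\partial_Ie^{\lambda V}=e^{\lambda V}p_I(\lambda,x)$. Here $p_I(\lambda,0)$ is the coefficient of $x_I$ considered above. As $\lambda\to\infty$, we have $\lambda^{-|I|}p_I\to\prod_{i\in I}\partial_iV$. Since $S_+\cup\{\infty\}$ is compact, the following hold on a small cube $[0,\delta]^E$:

- $\partial_iV>0$, and $\partial_i\partial_jV>0$ for $i\neq j$;
- $p_I(s,x)>0$ for all $I$ and all $s\in S_+$;
- $p_{I_0}(\lambda,x)<0$ for all $\lambda$ in an open interval $T$ containing $\lambda_0$.

With $\wedge$ the coordinatewise minimum, define

$$d(x,y)=\tfrac12\big(V(x)+V(y)\big)-V(x\wedge y).$$

By the first property, $V$ is strictly increasing and supermodular. Hence $V(x\wedge z)+V(z\wedge y)\le V(z)+V(x\wedge y)$, which is the triangle inequality. Distances add along the straight segments from $x$ to $x\wedge y$ and on to $y$. So the cube is a compact geodesic space.

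The kernel $e^{-\lambda d}$ is PD exactly when $e^{\lambda V(x\wedge y)}$ is. Let $m_\lambda$ be the signed measure with density $\partial_Ie^{\lambda V}$ on each face $\{z:z_i>0\iff i\in I\}$, including unit mass at $0$. The fundamental theorem of calculus gives

$$e^{\lambda V(x\wedge y)}=\int\mathbf 1_{z\le x}\,\mathbf 1_{z\le y}\,dm_\lambda(z).$$

For $\lambda\in S$ the measure is nonnegative, so the kernel is PD. For $\lambda\in T$, put alternating signs on the vertices of the face $I_0$. The resulting quadratic form equals the $m_\lambda$-mass of that face, which is negative.

Countably many intervals $T$ cover $(0,\infty)\setminus S$. Shrink the corresponding cubes so that their diameters are summable, which preserves the three properties. Let $X$ be their product with the sum of their metrics. It is compact and geodesic. Its Laplacian kernel is PD exactly when it is PD on every factor, so $\Lambda(X)=S$. ∎

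## 4 Relation to previous work

**Valid bandwidths.** The criterion for $\Lambda=[0,\infty)$ goes back to Schoenberg [3]. Closedness and additivity are used by Meckes [4]. They are also recorded for the Gaussian kernel by Da Costa, Mostajeran and Ortega [5], who show that on the circle this kernel has no valid positive bandwidth. Feragen and Hauberg [2] ask for ranges of $\lambda$ in which the Gram matrix of a sample is likely to be PD. Our results concern validity for all samples.

**Disconnected sets of exponents.** These are known outside the geodesic setting. FitzGerald and Horn [7] found isolated points followed by a half-line for entrywise powers of matrices. Sra [6] found the same shape for the kernel of the Stein divergence, which is not a geodesic distance.

The closest results are those of Baslingker and Dan. They construct matrices whose valid entrywise powers form several intervals [8], and they study powers of completely monotone functions on lattices [9]. A matrix example does not yield a manifold example, because positivity must also hold on all the points between the given ones. We know of no earlier Riemannian manifold on which the Laplacian kernel is valid at one positive bandwidth and invalid at a larger one.

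**Ingredients from elsewhere.** The failure of the CND property on $\mathbb H^2\times\mathbb R$ in Lemma 3 is known; Li [10] proves a stronger statement. Venet [11] obtains obstructions to the CND property by perturbing antipodal configurations. The pseudodifferential facts in Lemma 1 are standard [12]. In Sec. 3.6, the metric is of a type familiar from valuations on semilattices [13], and the factorization of meet kernels is a continuous form of Lindström's [14].

## 5 A worked example

The first gap can be seen by hand in the construction of Sec. 3.6. Let $e_j$ be the elementary symmetric polynomials in four variables, and take

$$V=e_1-48e_3+1010e_4 .$$

The coefficients of $e^{\lambda V}$ in degrees one to four are

$$\lambda,\qquad\lambda^2,\qquad\lambda(\lambda^2-48),\qquad\lambda(\lambda^3-192\lambda+1010).$$

The first three are positive for $\lambda\ge7$. The cubic factor in the last takes the values $9$, $-14$ and $11$ at $\lambda=7$, $8$ and $9$, and it increases for $\lambda>8$.

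Add a small positive multiple of $e_2$ and restrict to a small cube. This gives a four-dimensional geodesic space whose Laplacian kernel is PD at $\lambda=7$, is not PD at $\lambda=8$, and is PD for all $\lambda\ge9$.

## 6 Discussion and outlook

Smoothness and uniqueness of geodesics do not make positive definiteness monotone in the bandwidth. Before searching over a range of bandwidths on a space that is not CND, one needs an argument that covers the whole range.

Theorem 1 has three limitations.

- The manifolds have boundary. Their interiors are geodesically convex but incomplete, and we do not know whether the theorem holds for complete manifolds without boundary.
- The theorem prescribes $\Lambda(M)$ only on $b+(A\cup B)$, and it gives no explicit bound on $b$. An exact Riemannian counterpart of Theorem 2 remains open.
- The least possible dimension is undetermined. On a simple surface, Crofton's formula expresses $d(x,y)$ as a measure of the geodesics separating $x$ from $y$, so $\Lambda=[0,\infty)$. Gaps on simple manifolds therefore first appear in dimension three, four or five.
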